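\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{The Price of Proximal Regularization in FBstab:\\
Tight Bounds on the Number of Newton Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many Newton steps the quadratic programming solver FBstab can spend on one proximal subproblem, as a function of its regularization parameter $\sigma$. For problem matrices of bounded norm, the worst-case number of steps needed to halve the residual is $\sigma^{-2}$, up to logarithmic factors. We show that adding a bisection to the linesearch lowers this to $\min\{\sigma^{-1}+q,\ \sigma^{-2}\}$, where $q$ is the number of inequality constraints, from any starting point and with no extra linear solves per step. Two families of examples show that no monotone or finite-memory nonmonotone linesearch does better, again up to logarithmic factors, even from an arbitrarily accurate warmstart.
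\end{abstract}

\section{Introduction}

A model predictive controller must solve a convex quadratic program (QP) within each sampling period, so the worst-case effort of its solver matters. The FBstab algorithm of Liao-McPherson and Kolmanovsky \cite{fbstab} was designed for this setting. Its outer loop is the proximal method of multipliers with a parameter $\sigma>0$. Its inner loop is a warmstarted, damped Newton method based on the penalized Fischer-Burmeister (FB) function \cite{fischer,cck}. A small $\sigma$ speeds up the outer loop, and the default is about $10^{-8}$. The inner loop converges for every $\sigma>0$, but the analysis in \cite{fbstab} does not say what a small $\sigma$ costs. We ask how large this cost can be, and whether a different linesearch can reduce it.

The convergence theory of damped FB Newton methods \cite{dfk,jiang,cck} is asymptotic. The closest quantitative results that we know concern other methods. Ueda and Yamashita \cite{ueda} bound the iterations of a Levenberg-Marquardt method for complementarity problems in terms of the accuracy. Burke and Xu \cite{burke} give bounds for a smoothing Newton method which are quadratic in a condition measure of the matrix. As for lower bounds, Dussault, Frappier and Gilbert \cite{dfg} show that a damped Newton-min method can take as many steps as there are variables, and Papadopoulos and Hinterm\"uller \cite{ph} analyze the growth of primal-dual active set iteration counts under mesh refinement. For smooth nonconvex minimization, tight examples of slow Newton iterations are due to Cartis, Gould and Toint \cite{cgt}. We know of no matching upper and lower bounds for an FB Newton method.

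We count the Newton steps needed to halve the subproblem residual. For matrices of bounded norm and $q$ inequality constraints, we prove four results.
(i) The backtracking linesearch of FBstab needs $O(\sigma^{-2})$ steps. This is the routine estimate.
(ii) A two-sided (Goldstein) linesearch keeps this bound and also needs only $O(\sigma^{-1}+q\log\sigma^{-1})$ steps.
(iii) On a QP with $O(\log\sigma^{-1})$ variables and constraints, every choice of step lengths which keeps the residual at or below its initial value needs $\Omega(\sigma^{-1}/\log\sigma^{-1})$ steps.
(iv) For $q$ up to order $\sigma^{-2}/\log^4\sigma^{-1}$, there is a QP on which every monotone or finite-memory nonmonotone linesearch needs $\Omega(q)$ steps.

Hence the worst-case exponent of $\sigma^{-1}$ for FBstab is exactly two, and the two-sided linesearch is optimal, up to logarithms, jointly in $\sigma$ and $q$. We do not settle whether plain backtracking also satisfies (ii). Our results concern the FB Newton direction. Interior point methods, which are harder to warmstart, have polynomial iteration bounds \cite{wright,eiqp}.

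\section{Problem Setting and Mathematical Preliminaries}

We study the problem
\begin{equation}\label{eq:QP}
\min_z\ \tfrac12 z^THz+f^Tz\quad\text{s.t.}\quad Gz=h,\quad Az\le b,
\end{equation}
where $H=H^T\succeq0$ and $A$ has $q$ rows. Norms are Euclidean unless marked. The letters $c$ and $C$ denote positive constants which may change from line to line. They depend only on the algorithm parameters $\alpha\in(0,1]$, $\beta\in(0,1)$ and $\eta\in(0,\frac12)$ introduced below. In Section~\ref{s:lower}, the constants in the lower bounds depend only on $\alpha$. Arithmetic is exact.

\subsection{The Proximal Subproblem}

Let $x=(z,\lambda,v)$ collect the primal and dual variables. For a proximal center $\bar x$ and $\sigma>0$, set
\[
K=\begin{bmatrix}H&G^T&A^T\\-G&0&0\\-A&0&0\end{bmatrix},\qquad
F(x)=Kx+\begin{bmatrix}f\\h\\b\end{bmatrix}+\sigma(x-\bar x),
\]
and let $y$ be the last block of $F(x)$. The subproblem asks for the unique $x^*$ at which the first two blocks of $F$ vanish and $0\le y\perp v\ge0$. The matrix $M=K+\sigma I$ satisfies $x^TMx\ge\sigma\|x\|^2$. We measure conditioning by
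\[
\kappa=(1+\|M\|^2)/\sigma\ge2 .
\]
If $\|K\|\le4$ and $\sigma\le1$, then $\kappa\le26/\sigma$. Let $\pi(x)$ be $F(x)$ with $y$ replaced by $\min(y,v)$. We will use the error bound \cite[Theorem 2.3.3]{fp}
\begin{equation}\label{eq:EB}
\sigma\|x-x^*\|\le(1+\|M\|)\,\|\pi(x)\|\quad\text{for all }x.
\end{equation}

\subsection{The Fischer-Burmeister Function}

For a pair $p=(y,v)\in\reals^2$, the FB function and its penalized version are
\[
\psi(p)=y+v-\|p\|,\qquad \phi(p)=\alpha\psi(p)+(1-\alpha)y_+v_+ .
\]
The residual $R(x)$ of FBstab is $F(x)$ with each $y_i$ replaced by $\phi(p_i)$, where $p_i=(y_i,v_i)$. We call its other components the \emph{affine rows}.

Let $r=\|p\|$ and $u=p/r$, with $u=(1,1)/\sqrt2$ if $p=0$. Define
\[
\psi'=(1,1)-u,\qquad a=|u^T\psi'|,\qquad e=\max\{0,-\psi\}.
\]
Direct calculation gives
\begin{equation}\label{eq:ids}
\psi'\ge0,\quad \sqrt2-1\le\|\psi'\|\le\sqrt2+1,\quad
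\psi=p^T\psi',\quad |\psi|=ar,\quad \psi_1'\psi_2'=a^2/2 .
\end{equation}
A pair is \emph{interior} if $y>0$ and $v>0$, and \emph{exterior} otherwise. It is exterior exactly when $\psi\le0$, and then
\begin{equation}\label{eq:ext}
\phi=-\alpha e,\qquad |\min(y,v)|\le e .
\end{equation}

The function $e$ is convex and $3$-Lipschitz, and $e^2$ has gradient $-2e\psi'$. This gradient is Lipschitz, because $e(p)\le3\|p\|$ and $\|p\|\,\|u(p)-u(\tilde p)\|\le2\|p-\tilde p\|$. We thus have the familiar smoothness estimate
\begin{equation}\label{eq:smooth}
e(p+d)^2\le e(p)^2-2e(p)\,d^T\psi'(p)+C\|d\|^2\quad\text{for all }p,d\in\reals^2.
\end{equation}

\section{The Inner Newton Solver}

This section states the iteration and the step rules, and then gives the two estimates on which the analysis rests.

\subsection{Directions and Step Lengths}

The Newton direction $\Delta$ at $x$ is defined as follows. The affine rows vanish at $x+\Delta$, and the induced changes $d_i=(\Delta y_i,\Delta v_i)$ of the pairs satisfy
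\begin{equation}\label{eq:newton}
\gamma_i\Delta y_i+\mu_i\Delta v_i=-\phi(p_i),\qquad
(\gamma_i,\mu_i)=\alpha\psi'(p_i)+
\begin{cases}(1-\alpha)(v_i,y_i),&p_i\text{ interior},\\0,&p_i\text{ exterior}.\end{cases}
\end{equation}
This is the Jacobian of \cite[Algorithm 4]{fbstab} with its roundoff tolerance set to zero. The system is nonsingular \cite[Theorem 1]{fbstab}. The iterates are $x_{k+1}=x_k+t_k\Delta_k$ with $t_k\in(0,1]$, and FBstab starts at $x_0=\bar x$. We stop if $R(x_k)=0$.

Consider the two tests
\begin{align}
\|R(x+t\Delta)\|^2&\le(1-2\eta t)\|R(x)\|^2,\label{eq:A}\\
\|R(x+t\Delta)\|^2&\ge(1-t)\|R(x)\|^2.\label{eq:G}
\end{align}
\emph{Backtracking}, the rule in \cite[Algorithm 2]{fbstab}, takes the first $t$ among $1,\beta,\beta^2,\dots$ which satisfies \eqref{eq:A}. A \emph{two-sided} step is any $t\in(0,1]$ which satisfies both tests. These are Goldstein's classical conditions \cite[Section 3.1]{nw}. Algorithm~\ref{alg} finds such a step. Since \eqref{eq:G} always holds at $t=1$, it takes the unit step whenever backtracking does, so local quadratic convergence is retained.

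\begin{algorithm}[h]
\caption{Two-sided linesearch}\label{alg}
\begin{algorithmic}[1]
\State Find $t$ by backtracking and set $t'\gets t/\beta$
\While{\eqref{eq:G} fails at $t$}
\State $\bar t\gets(t+t')/2$
\State \textbf{if} \eqref{eq:A} holds at $\bar t$ \textbf{then} $t\gets\bar t$ \textbf{else} $t'\gets\bar t$
\EndWhile
\State \Return $t$
\end{algorithmic}
\end{algorithm}

The lower bounds cover a much larger class of step rules.

\begin{dfn}
Step lengths $t_k\in(0,1]$ are \emph{$J$-admissible}, where $1\le J\le\infty$, if for all $k$
\[
\|R(x_{k+1})\|\le\max\{\|R(x_l)\|\ :\ l\ge0,\ k-J<l\le k\}.
\]
\end{dfn}

Every monotone linesearch is $1$-admissible. The nonmonotone linesearch of \cite{gll}, which the FBstab code uses, is $J$-admissible for a finite $J$. The case $J=\infty$ only requires $\|R(x_k)\|\le\|R(x_0)\|$.

\subsection{Properties of the Newton Step}

We first follow a single pair along the step. The sign preservation in part (i) is the usual behavior of Newton's method on a concave map \cite[Section 13.3]{or}.

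\begin{lmm}\label{l:pair}
Let $p$ and $d$ satisfy \eqref{eq:newton}, and let $t\in[0,1]$.
\begin{enumerate}[(i)]
\item If $p$ is exterior, then so is $p+td$, and
\[
e(p+td)=(1-t)e(p)+g,\qquad g=\|p+td\|-u^T(p+td)\ge0 .
\]
Moreover, with $u$, $a$ and $\psi'$ evaluated at $p$,
\begin{equation}\label{eq:g}
g\cdot\big(\|p+td\|+u^T(p+td)\big)=t^2a^2\|p+d\|^2/\|\psi'\|^2 .
\end{equation}
\item If $p$ is interior, then for as long as $p+td$ is interior, $\phi(p+td)$ decreases with $t$ and is at most $(1-t/2)^2\phi(p)$.
\end{enumerate}
\end{lmm}

\begin{proof}
(i): Equation \eqref{eq:newton} says that $(p+d)^T\psi'=0$. Hence
$\psi(p+td)=(p+td)^T\psi'-g=-(1-t)e(p)-g\le0$.
The left side of \eqref{eq:g} is the square of the component of $p+td$ orthogonal to $u$. That component is $t$ times the corresponding component of $p+d$. Since $p+d\perp\psi'$ in the plane, the latter has length $\|p+d\|\,|u^T\psi'|/\|\psi'\|$.

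(ii): Expanding $\gamma\mu$ and using \eqref{eq:ids} gives
$\gamma\mu\ge\alpha(1-\alpha)\psi+(1-\alpha)^2yv=(1-\alpha)\phi$.
Also $4\gamma\mu\,\Delta y\Delta v\le\phi^2$ by \eqref{eq:newton}, so $(1-\alpha)\Delta y\Delta v\le\phi/4$. Concavity of $\psi$ now gives
\[
\tfrac{d}{dt}\phi(p+td)\le-\phi(p)+2t(1-\alpha)\Delta y\Delta v\le-(1-t/2)\phi(p),
\]
and we integrate.
\end{proof}

Suppose all pairs are exterior at $x_0$. Then they remain so, the penalty term in $\phi$ is never active, and every component of $R$ satisfies
\begin{equation}\label{eq:decay}
|R_j(x_{k+1})|\ge(1-t_k)\,|R_j(x_k)| .
\end{equation}
The affine rows are always multiplied by exactly $1-t_k$.

The next proposition uses monotonicity. A pair can move at speed $\kappa\|R\|$, but only along an axis, where $a$ is small. Away from the axes its speed is $O(\sqrt\kappa\,\|R\|)$.

\begin{prp}\label{p:energy}
At every $x$,
\[
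\sum_i\|d_i\|^2\le C\kappa^2\|R(x)\|^2,\qquad
\sum_{p_i\ \mathrm{exterior}}a_i^2\|d_i\|^2\le C\kappa\|R(x)\|^2 .
\]
\end{prp}

\begin{proof}
Let $D^2=\|\Delta\|^2+\|M\Delta\|^2$, so that $D^2/\kappa\le\sigma\|\Delta\|^2\le\Delta^TM\Delta$. Fix $i$ and let $(n_1,n_2)\ge0$ be $(\gamma_i,\mu_i)$ scaled to unit length. Since $\|(\gamma_i,\mu_i)\|\ge\alpha/3$,
\[
\Delta y_i\Delta v_i+n_1n_2\|d_i\|^2
=(n_1\Delta y_i+n_2\Delta v_i)(n_2\Delta y_i+n_1\Delta v_i)
\le\tfrac3\alpha|\phi(p_i)|\,\|d_i\| .
\]
For an exterior pair, $n_1n_2\ge a_i^2/12$ by \eqref{eq:ids}. For an affine row, $\Delta_j(M\Delta)_j=-\Delta_jR_j(x)$. Summing over all rows and applying the Cauchy-Schwarz inequality gives
\[
D^2/\kappa+\tfrac1{12}\sum_{p_i\ \mathrm{exterior}}a_i^2\|d_i\|^2\le\tfrac3\alpha\|R(x)\|\,D .
\]
Thus $D\le3\kappa\|R(x)\|/\alpha$, and both claims follow.
\end{proof}

\section{Complexity Analysis}

We now prove the upper bounds. The first step is to show that the squared residual has curvature of order $\kappa$ along the Newton direction, instead of $\kappa^2$, unless some pair becomes exterior or doubles its residual.

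\begin{lmm}\label{l:merit}
Let $t\in(0,1]$, $R=R(x)$, $R^+=R(x+t\Delta)$, $e_i=e(p_i)$ and $e_i^+=e(p_i+td_i)$.
\begin{enumerate}[(i)]
\item $\|R^+\|^2\le(1-2t+C\kappa^2t^2)\|R\|^2$.
\item If no interior pair becomes exterior in the step, then
\[
\|R^+\|^2\le(1-2t+C\kappa t^2)\|R\|^2+\sum_{i:\ e_i^+>2e_i}(e_i^+)^2 .
\]
\end{enumerate}
\end{lmm}

\begin{proof}
The square of an affine row is multiplied by $(1-t)^2$. For a pair which stays interior, $\phi^2$ is multiplied by at most $(1-t/2)^4\le1-2t+2t^2$.

(i): For every other pair, \eqref{eq:smooth} gives $(e_i^+)^2\le(1-2t)e_i^2+Ct^2\|d_i\|^2$, where $e_i=0$ if $p_i$ is interior. Hence $\alpha^2(e_i^+)^2\le(1-t)^2\phi(p_i)^2+Ct^2\|d_i\|^2$. We sum and use Proposition~\ref{p:energy}.

(ii): By Proposition~\ref{p:energy}, it suffices to show that an exterior pair with $e^+\le2e$ satisfies
\begin{equation}\label{eq:local}
(e^+)^2\le(1-t)^2e^2+Ct^2(e^2+a^2\|d\|^2).
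\end{equation}
If $t\|d\|\ge r/2$, then $e^+\le2ar\le4at\|d\|$, which gives \eqref{eq:local}. Otherwise the second factor on the left of \eqref{eq:g} is at least $r>0$. Using $e=ar$ and $a\le3$, we get
\[
(e^+)^2-(1-t)^2e^2\le3eg\le Ct^2a^3(r+\|d\|)^2\le Ct^2(e^2+a^2\|d\|^2).\qedhere
\]
\end{proof}

\begin{prp}\label{p:ls}
Backtracking steps and two-sided steps satisfy $t\ge c\kappa^{-2}$. Algorithm~\ref{alg} returns a two-sided step after at most $C\log\kappa$ evaluations of $R$.
\end{prp}

\begin{proof}
By Lemma~\ref{l:merit}(i), every $t\le c\kappa^{-2}$ satisfies \eqref{eq:A} and violates \eqref{eq:G}. This proves the first claim and bounds the cost of backtracking.

At the start of each pass through the loop, $t$ satisfies \eqref{eq:A} but not \eqref{eq:G}, and $t'\le1$ violates \eqref{eq:A}. Let $w=t'-t$. Between $t$ and $t'$ the affine rows decrease in magnitude, and by Lemma~\ref{l:pair} so do the rows whose pairs are interior at $t'$. The other rows increase in magnitude by at most $3w\|d_i\|$. Hence
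$\|R(x+t'\Delta)\|\le\|R(x+t\Delta)\|+C\kappa w\|R(x)\|$,
and the two failed tests give
\[
(1-2\eta)t-2\eta w\le C(\kappa w+\kappa^2w^2).
\]
Therefore $w\ge ct/\kappa\ge c\kappa^{-3}$. Each pass halves $w$, so there are at most $C\log\kappa$ passes.
\end{proof}

A two-sided step cannot be very short unless one of the two events in Lemma~\ref{l:merit}(ii) really occurs. By Lemma~\ref{l:pair}, the first event is irreversible and the second can be undone only slowly. We can therefore count them.

\begin{thm}[Upper bounds]\label{t:upper}
For any convex QP \eqref{eq:QP}, any $\sigma>0$, and any $\bar x$ and $x_0$, the inequality $\|R(x_k)\|\le\frac12\|R(x_0)\|$ is reached within
\begin{enumerate}[(i)]
\item $C\kappa^2$ backtracking steps,
\item $C\min\{\kappa+q\log\kappa,\ \kappa^2\}$ two-sided steps.
\end{enumerate}
\end{thm}

\begin{proof}
Let $R_0=\|R(x_0)\|>0$, and suppose $\|R(x_k)\|>R_0/2$ for all $k\le N$. By \eqref{eq:A},
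\begin{equation}\label{eq:time}
\sum_{k<N}t_k\le(\ln2)/\eta .
\end{equation}
Proposition~\ref{p:ls} then gives $N\le C\kappa^2$ for both rules. It remains to treat two-sided steps when $1\le q\le\kappa^2$. (For $q=0$ the last two classes below are empty.)

Choose $c_0$ so that $C\kappa t\le\frac12$ in Lemma~\ref{l:merit}(ii) whenever $t<c_0/\kappa$. We sort the steps $k<N$ into three classes. At most $C\kappa$ steps have $t_k\ge c_0/\kappa$, by \eqref{eq:time}. At most $q$ steps make an interior pair exterior, by Lemma~\ref{l:pair}(i). Call the remaining steps \emph{short}. For a short step, \eqref{eq:G} and Lemma~\ref{l:merit}(ii) give
\[
\sum_{i:\ e_i^+>2e_i}(e_i^+)^2\ge\tfrac12t_k\|R(x_k)\|^2\ge cR_0^2/\kappa^2 .
\]
So some index $i$ has $e_i^+\ge2\max\{e_i,\xi\}$, where $\xi=cR_0/(\kappa\sqrt q)$.

Consider the potential
\[
\Psi=\sum_{i=1}^q\ln\max\{1,e_i/\xi\}.
\]
Since $e_i\le R_0/\alpha$, each term lies in $[0,\Lambda]$ for some $\Lambda$ with $1\le\Lambda\le C\log\kappa$. Every pair satisfies $e_i^+\ge(1-t_k)e_i$. Thus in any step each term falls by at most $\min\{-\ln(1-t_k),\Lambda\}\le2\Lambda t_k$. In a short step one term rises by at least $\ln2$. The number of short steps is therefore at most
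\[
\frac{1}{\ln 2}\Big(q\Lambda+2q\Lambda\sum_{k<N}t_k\Big)\le Cq\log\kappa .\qedhere
\]
\end{proof}

Since $x_0$ is arbitrary, reducing the residual by a factor $\eps$ takes at most $\lceil\log_2(1/\eps)\rceil$ times as many steps. The QP itself need not be feasible.

\section{Worst-Case Examples}\label{s:lower}

In this section we show that both terms in Theorem~\ref{t:upper}(ii) are needed. In both examples $x_0=\bar x$ and all pairs are exterior. We write $\rho_k=\prod_{l<k}(1-t_l)$. By \eqref{eq:decay}, the residual cannot be halved until $\rho_k\le\frac12$.

\subsection{A Folded Chain}

\begin{thm}[Few constraints]\label{t:chain}
For every $\sigma\le c$ there are a solvable convex QP, with $\|K\|\le4$ and $q\le\log_2\sigma^{-1}+3$, and a center $\bar x$ such that every $\infty$-admissible sequence needs at least $c\,\sigma^{-1}/\log\sigma^{-1}$ steps to halve the residual.
\end{thm}

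The example turns a steady motion into a fast oscillation by repeated folding. This is the mechanism of the Klee-Minty cube \cite{km}, and the objective below corresponds to the sawtooth expansion of the square function \cite{yar}. We attach one violated constraint to the oscillating variable. Its residual accumulates the squared lengths of the steps.

Let $L=\lceil\frac12\log_2\sigma^{-1}\rceil\ge2$. Let $B\ge2\sqrt L$ be a number to be fixed later, and set $\delta_j=2^{L-j}B$. The variables are $\omega,z_1,\dots,z_L,\hat z$, and $z_0$ stands for $\sqrt\sigma\,\omega$. The QP is
\begin{equation}\label{eq:chain}
\begin{aligned}
\min\quad&-\omega+\sum_{j=1}^L\delta_jz_j+\tfrac12z_L^2+\tfrac12\hat z^2\\
\text{s.t.}\quad&\pm z_{j-1}-z_j\le\delta_j\quad(1\le j\le L),\qquad z_L/B-\hat z\le0 .
\end{aligned}
\end{equation}
Here $\|H\|=1$ and $\|A\|\le\sqrt8$, so $\|K\|\le4$. Feasible points satisfy $\delta_jz_j+\frac12z_j^2\ge\frac12z_{j-1}^2-\frac12\delta_j^2$. Summing these inequalities shows that the objective is bounded below, so a solution exists.

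Denote the multipliers by $v_j^\pm$ and $\hat v$. Put $w_{j-1}=v_j^+-v_j^-$ for $1\le j\le L$, and $w_L=z_L+\hat v/B$. Define
\[
\zeta_0(s)=s,\qquad\zeta_j(s)=|\zeta_{j-1}(s)|-\delta_j .
\]
For $|s|\le\delta_0$ we have $|\zeta_j(s)|\le\delta_j$ for all $j$, and $\zeta_{L-2}(s)\equiv\pm s$ modulo $4B$. Two more folds give
\begin{equation}\label{eq:saw}
\zeta_L(s)=B-\dist(s,4B\mathbb Z)\qquad(|s|\le\delta_0).
\end{equation}

The center $\bar x$ has $\bar z_j=\zeta_j(0)$, $\bar v_j^\pm=(\pm\bar z_{j-1})_+$ and $\omega=\hat z=\hat v=0$. The affine rows are
\begin{equation}\label{eq:rows}
\sqrt\sigma(z_0+w_0)-1,\qquad
w_j+\delta_j-v_j^+-v_j^-+\sigma(z_j-\bar z_j),\qquad
(1+\sigma)\hat z-\hat v,
\end{equation}
and the slacks are
\begin{equation}\label{eq:slacks}
y_j^\pm=z_j+\delta_j\mp z_{j-1}+\sigma(v_j^\pm-\bar v_j^\pm),\qquad
\hat y=\hat z-z_L/B+\sigma\hat v .
\end{equation}
At $\bar x$ the first row equals $-1$, the pair $\hat p=(\hat y,\hat v)$ equals $(-1,0)$, and all other components of $R$ vanish. Hence $\|R(\bar x)\|^2=1+4\alpha^2\le5$.

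Let $\mathcal P$ be the polygonal path through the iterates of an $\infty$-admissible sequence. On $\mathcal P$ all rows in \eqref{eq:rows} but the first vanish. The quantity $s=(z_0+w_0)/2$ is nondecreasing along $\mathcal P$, and equals $(1-\rho_k)/(2\sqrt\sigma)\le\delta_0$ at $x_k$. Also
\begin{equation}\label{eq:probe}
\hat y=\chi\hat v-z_L/B\ \text{ on }\mathcal P,\qquad \chi=\sigma+(1+\sigma)^{-1}\in[1,2].
\end{equation}

\begin{lmm}\label{l:tube}
There is a constant $C_1\ge1$, independent of $B$ and $\sigma$, such that $|z_L-\zeta_L(s)|\le C_1\sqrt L$ and $\|\hat p\|\le C_1$ on $\mathcal P$.
\end{lmm}

\begin{proof}
All pairs are exterior on $\mathcal P$ and $e$ is convex, so $\|R\|^2$ is convex on each segment. Thus $\|R\|^2\le5$ on $\mathcal P$. Applying \eqref{eq:EB} and \eqref{eq:ext} at $x\in\mathcal P$ and at $\bar x$ gives $\sigma\|x-\bar x\|\le C$.

Put $s_j=(z_j+w_j)/2$ and $o_j=(z_j-w_j)/2$. Up to components of $\sigma(x-\bar x)$, \eqref{eq:rows} and \eqref{eq:slacks} say that
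\[
y_j^\pm=(s_j+\delta_j+o_j)\mp(s_{j-1}+o_{j-1}),\qquad
2v_j^\pm=(s_j+\delta_j-o_j)\pm(s_{j-1}-o_{j-1}).
\]
An exterior pair has $|\min(y,2v)|\le2e$, and $\min(y,2v)=\frac12(y+2v)-\frac12|y-2v|$. Hence, for both signs,
\[
\big|\,s_j+\delta_j\mp o_{j-1}-|s_{j-1}\mp o_j|\,\big|\le\eps_j,
\]
where $\sum_j\eps_j^2\le C$. In particular $E=\sum_j\eps_j\le C\sqrt L$. Subtracting and adding the two relations gives
\[
|o_{j-1}|\le|o_j|+\eps_j,\qquad
\big|s_j+\delta_j-\max\{|s_{j-1}|,|o_j|\}\big|\le\eps_j .
\]
The first inequality implies $|o_j|\le|o_L|+E$ for all $j$. The second implies
\[
|s_j-\zeta_j(s)|\le\max\{|s_{j-1}-\zeta_{j-1}(s)|,\ |o_j|\}+\eps_j .
\]
Since $s_0=s$, we obtain $|s_L-\zeta_L(s)|\le|o_L|+2E$. Now $z_L=s_L+o_L$ and $o_L=-\hat v/(2B)$, so
\begin{equation}\label{eq:zL}
|z_L-\zeta_L(s)|\le|\hat v|/B+2E .
\end{equation}
Finally, $|\min(\hat y,\hat v)|\le C$ and \eqref{eq:probe} give
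\[
|\hat v|\le C+|z_L|/B\le C+1+|\hat v|/B^2+2E/B .
\]
As $B\ge2\sqrt L$, it follows that $|\hat v|\le C$. Both claims now follow from \eqref{eq:zL} and \eqref{eq:probe}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:chain}]
Fix $B=2C_1\sqrt L$. Let $N$ be the first index with $\rho_N\le\frac12$. If there is none, there is nothing to prove. Let $m_k$ be the change of $z_L$ in step $k$.

Between $x_0$ and $x_N$, the quantity $s$ runs from $0$ to at least $1/(4\sqrt\sigma)$. By \eqref{eq:saw} and Lemma~\ref{l:tube}, $z_L$ is within $B/2$ of $(-1)^iB$ when $s=2Bi$. For small $\sigma$ this gives
\begin{equation}\label{eq:TV}
\sum_{k<N}|m_k|\ge B\Big\lfloor\frac1{8B\sqrt\sigma}\Big\rfloor\ge\frac1{16\sqrt\sigma}.
\end{equation}

Next we apply Lemma~\ref{l:pair}(i) to $\hat p$, writing $\hat p_k,\hat d_k,\hat e_k,g_k$ for the quantities in step $k$. For $k<N$ we have $\hat e_k\ge2\rho_k>1$ and $\|\hat p_k\|,\|\hat p_{k+1}\|\le C_1$. So $a(\hat p_k)\ge1/C_1$, and \eqref{eq:g} gives $g_k\ge c\,t_k^2\|\hat p_k+\hat d_k\|^2$. By \eqref{eq:probe},
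\[
m_k^2\le5B^2t_k^2\|\hat d_k\|^2\le CB^2(g_k+t_k^2).
\]
Since $\sum_{k<N}t_k\rho_k=1-\rho_N\le1$, we have $\sum_{k<N}t_k\le2$. Consequently
\[
\sum_{k<N}g_k=\hat e_N-\hat e_0+\sum_{k<N}t_k\hat e_k\le C,
\]
and so $\sum_{k<N}m_k^2\le CB^2$. With \eqref{eq:TV}, the Cauchy-Schwarz inequality yields $N\ge c/(\sigma B^2)\ge c/(\sigma L)$.
\end{proof}

\subsection{A Flow Problem on a Tree}

\begin{thm}[Many constraints]\label{t:tree}
Let $L,J\ge1$ be integers, let $q=2^{L+1}-2$, and suppose $JqL^4\sigma^2\le c$. There are a solvable convex QP, with $\|K\|\le4$ and $q$ inequality constraints, and a center $\bar x$ such that every $J$-admissible sequence needs at least $q$ steps to halve the residual.
\end{thm}

In this example a growing flow is routed to the leaves of a binary tree, one leaf after another. At each iterate one pair is moving rapidly along an axis towards the origin. The linesearch cannot go far beyond that kink, so each step passes at most one kink.

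Take a complete binary tree of depth $L$ with root $o$. It has $q$ other nodes, each a \emph{left} or a \emph{right} child. The children of $\nu$ are $\nu0$ and $\nu1$, and its parent is $\nu^-$. With the constant $c_1$ from Lemma~\ref{l:net} below, set
\[
\eps=c_1/L,\qquad S=\eps/\sigma,\qquad \eps'=\sigma/S,\qquad
\delta=\frac1{2q+2},\qquad E=\frac{L\sqrt{J\delta}}{S}.
\]
The hypothesis of the theorem makes $E/\delta$ as small as we wish. It does the same for $L/S\le E/\delta$ and $J/(S^2\delta)\le(E/\delta)^2$. In particular $S\ge1$ and $\eps'\le\eps$. For thresholds $\theta_\nu>0$ to be chosen, the QP is
\begin{equation}\label{eq:tree}
\begin{aligned}
\min\quad&-z_o+\frac1{2S}\Big(z_o^2+\sum_{\nu\text{ leaf}}z_\nu^2\Big)+\sum_{\nu\text{ right}}\theta_\nu z_\nu\\
\text{s.t.}\quad&z_\nu-z_{\nu0}-z_{\nu1}=0\quad(\nu\text{ not a leaf}),\\
&z_\nu\le S\theta_\nu\quad(\nu\text{ left}),\qquad -z_\nu/S\le0\quad(\nu\text{ right}).
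\end{aligned}
\end{equation}
It is feasible, and its objective is strongly convex on the null space of $G$, so it has a unique minimizer. Since $\|H\|\le1$, $\|G\|^2\le6$ and $\|A\|\le1$, we have $\|K\|\le1+\sqrt7<4$. The center $\bar x$ has $\bar v_\nu=S\theta_\nu$ at right nodes, and all its other entries are zero. The only nonzero component of $R(\bar x)$ is the row of $z_o$, which equals $-1$. The other affine rows therefore vanish along all steps.

We use these rows to eliminate $v$. Let $Z_\nu=z_\nu/S$. Let $P_\nu=\lambda_\nu$ if $\nu$ is not a leaf, and $P_\nu=Z_\nu$ if it is. The vector $X=(Z,P)$ satisfies the \emph{node equations}
\begin{equation}\label{eq:node}
Z_\nu=Z_{\nu0}+Z_{\nu1}+\eps'P_\nu\quad(\nu\text{ not a leaf}),\qquad Z_\nu=P_\nu\quad(\nu\text{ a leaf}).
\end{equation}
Put $U_\nu=P_{\nu^-}-P_\nu-\eps Z_\nu$, and define the linear functions of $X$
\[
\tau=(1+\eps)Z_o+P_o,\qquad
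(\ell_\nu,s_\nu)=\begin{cases}(Z_\nu-\eps'U_\nu,\ U_\nu),&\nu\text{ left},\\(U_\nu,\ Z_\nu-\eps U_\nu),&\nu\text{ right}.\end{cases}
\]
The row of $z_o$ is $\tau-1$, so $\tau=1-\rho_k$ at $x_k$. The row of $z_\nu$ gives $v_\nu=U_\nu$ at a left node and $v_\nu=S(\theta_\nu-U_\nu)$ at a right node. Substituting into $y_\nu$, we find that
\begin{equation}\label{eq:pairs}
p_\nu=\big(S(\theta_\nu-\ell_\nu),\ s_\nu\big)
\end{equation}
at a left node, and that the same holds with the entries exchanged at a right node. The Newton equations are symmetric in the two entries, so we use \eqref{eq:pairs} in both cases.

Number the nonroot nodes $1,\dots,q$ recursively. The descendants of $\nu$ are listed in this order: the proper descendants of $\nu0$, then $\nu1$, then $\nu0$, then the proper descendants of $\nu1$. For $0\le j\le q$ define
\[
T_jX=(\tau,\ \ell_1,\dots,\ell_j,\ s_{j+1},\dots,s_q).
\]

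\begin{lmm}\label{l:net}
If $c_1$ is a small enough absolute constant, then each $T_j$ is invertible on the solution space of \eqref{eq:node}, and $\|X\|_\infty\le CL\|T_jX\|_\infty$ there. The vector $W_j=T_j^{-1}(1,0,\dots,0)$ has these properties:
\begin{enumerate}[(i)]
\item $\|W_j\|_\infty\le1$; $\ \frac14\le\ell_{j+1}(W_j)\le1$ if $j<q$; and $s_j(W_j)\ge\frac14$ if $j\ge1$.
\item $\ell_i(W_j)\ge0$ and $s_i(W_j)\ge0$ for all $i$.
\end{enumerate}
\end{lmm}

\begin{proof}
The node equations and $T_j$ form a square system of order $2q+2$. We first set $\eps=\eps'=0$ in it, and allow any right-hand side with entries at most $1$ in magnitude. For each $\nu\ne o$ the system prescribes either $P_{\nu^-}-P_\nu$ or $Z_\nu$. In the first case we say that $\nu$ is \emph{joined} to its parent. A left node is joined if its number exceeds $j$, and a right node is joined if its number is at most $j$. So every nonleaf has a joined child, and it has two only if its right child is node $j$. Each component of joined nodes therefore has at most $2L+1$ nodes and contains $n\in\{1,2\}$ leaves of the tree.

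Within a component with top node $\nu$, all values of $P$ are $P_\nu+O(L)$. Adding the node equations of the component gives $Z_\nu=nP_\nu+O(L)$. The system prescribes $Z_\nu$ if $\nu\ne o$, and $Z_o+P_o$ if $\nu=o$. Hence all values of $P$ are $O(L)$. Partial sums of the node equations then give the same bound for $Z$. The system is thus invertible, and its inverse has $\infty$-norm $O(L)$.

For the right-hand side defining $W_j$, the solution vanishes outside the component of the root. On that component $P=1/(n+1)$, and $Z$ takes values in $[\frac13,\frac23]$. Let $i\in\{j,j+1\}$ be a node, and let $\nu\neq o$ be a proper ancestor of it. If $\nu$ is left, its number exceeds $i$. If $\nu$ is right, its number is less than $i$. In both cases $\nu$ is joined. So the parent of $i$ lies in the component of the root. Now $\ell_{j+1}$ and $s_j$ equal $Z_i$ when the node $i$ concerned is joined, and $P_{i^-}-P_i$ when it is not. Both therefore lie in $[\frac13,\frac23]$.

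Restoring $\eps$ and $\eps'$ changes the matrix, and the functions $\ell_i$ and $s_i$, by $O(\eps)=O(c_1/L)$ in the $\infty$-norm. For small $c_1$, a Neumann series gives the bound on the inverse and (i).

For (ii), note that in $W_j$ each $\nu\ne o$ has $U_\nu=0$, $Z_\nu=\eps U_\nu$ or $Z_\nu=\eps'U_\nu$. So $P_{\nu^-}-P_\nu$ is a positive multiple of $Z_\nu$. By \eqref{eq:node} and induction from the leaves, $P_\nu$ and $P_{\nu^-}$ are positive multiples of $Z_\nu$, and $P_o$ is a positive multiple of $Z_o$. Since $\tau=1$, all $Z_\nu$ are positive. One of $\ell_\nu,s_\nu$ is zero, and the other is a positive multiple of $Z_\nu$.
\end{proof}

The vectors $W_j$ do not depend on the thresholds. We may therefore define
\[
X_0=0,\qquad X_{j+1}=X_j+\delta W_j,\qquad \theta_j=\ell_j(X_j)\ge\delta/4 .
\]
Then $\tau(X_j)=j\delta$, $\ell_i(X_j)=\theta_i$ for $i\le j$, and $s_i(X_j)=0$ for $i\ge j$. By Lemma~\ref{l:net}, on the segment $\Sigma_j=[X_j,X_{j+1}]$ we have
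\begin{equation}\label{eq:margin}
s_i\ge\delta/4\quad(i<j),\qquad \ell_{j+1}\ge\theta_{j+1}-\delta,\qquad \ell_i\le\theta_i-\delta/4\quad(i>j+1).
\end{equation}

\begin{lmm}\label{l:near}
Let $j<q$ and $\xi\ge0$. Suppose $X$ satisfies \eqref{eq:node} and
\[
|\ell_i-\theta_i|\le\xi\quad(i\le j),\qquad s_i=0\quad(i>j),\qquad \ell_{j+1}\le\theta_{j+1}+\xi,\qquad s_j\ge0,
\]
where the last condition is replaced by $\tau\ge0$ if $j=0$. Then $X$ is within $CL\xi$ of $\Sigma_j$ in the $\infty$-norm.
\end{lmm}

\begin{proof}
By Lemma~\ref{l:net}, $X=X_j+(\tau-j\delta)W_j+O(L\xi)$. The condition on $s_j$ gives $\tau-j\delta\ge-CL\xi$. The condition on $\ell_{j+1}$ gives $\tau-j\delta\le\delta+CL\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:tree}]
Say that an iterate is in \emph{phase} $j$ if
\[
\ell_i\ge\theta_i,\ s_i\ge0\quad(i\le j),\qquad \ell_i<\theta_i,\ s_i=0\quad(i>j).
\]
We prove the following by induction on $k\le q$, for a constant $C_2$ fixed in Step 4.
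\begin{enumerate}[(a)]
\item Each of $x_0,\dots,x_k$ is in some phase. The phases start at $0$ and rise by $0$ or $1$ in each step.
\item $t_l\le40\delta$ for $l<k$.
\item $e_i^2\le C_2\delta\,(J+\sum_{l<k}t_l)$ at $x_k$, for all $i$.
\end{enumerate}
These hold for $k=0$. Suppose they hold for some $k<q$, and let $j\le k$ be the phase of $x_k$. Write $t=t_k$, and mark values at $x_{k+1}$ with a superscript $+$.

\emph{Step 1: the position.} By (b), $\sum_{l<k}t_l\le20$, so (c) gives $e_i\le C\sqrt{J\delta}$. By \eqref{eq:ext} and \eqref{eq:pairs}, $0\le\ell_i-\theta_i\le e_i/S$ for $i\le j$. Lemma~\ref{l:near} places $X$ within $CE$ of $\Sigma_j$. Since $E/\delta$ is small, $\tau<(j+2)\delta\le\frac12$. Together with \eqref{eq:margin}, this gives
\begin{equation}\label{eq:pos}
\rho_k>\tfrac12,\qquad \ell_{j+1}\ge\theta_{j+1}-2\delta .
\end{equation}

\emph{Step 2: the direction.} Let $Y$ be the change of $X$ induced by $\Delta_k$. It satisfies \eqref{eq:node} and $\tau(Y)=\rho_k$. For $i>j$ we have $\psi'(p_i)=(0,1)$ and $e_i=0$, so $s_i(Y)=0$. For $i\le j$, the Newton equation is
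\[
-\psi_1'S\,\ell_i(Y)+\psi_2'\,s_i(Y)=e_i .
\]
Here $\psi_2'\le1\le\psi_1'$, unless $p_i=0$, in which case $\psi_1'=\psi_2'>0$ and $e_i=0$. In both cases
\[
S|\ell_i(Y)|\le e_i+|s_i(Y)|\le1/\alpha+C\|Y\|_\infty,
\]
because $\|R(x_k)\|\le1$. Lemma~\ref{l:net} gives $\|Y-\rho_kW_j\|_\infty\le C(L/S)(1+\|Y\|_\infty)$. Since $L/S$ is small, we conclude that $\|Y\|_\infty\le2$ and
\begin{equation}\label{eq:dir}
\ell_{j+1}(Y)\ge\tfrac1{10},\qquad s_j(Y)>0\ \text{ if }j\ge1,\qquad \|d_i\|\le C_3\quad(i\le j),
\end{equation}
where $C_3$ does not depend on $C_2$.

\emph{Step 3: the step length.} By admissibility, $\|R(x_{k+1})\|\le\|R(x_l)\|\le1$ for some $l$ with $k-J<l\le k$. Let $\Pi=\prod_{n=l}^k(1-t_n)$. By (a), the residual of pair $j+1$ vanishes at $x_l$. Applying \eqref{eq:decay} to all other components gives
\[
\alpha^2(e_{j+1}^+)^2+\Pi^2\|R(x_l)\|^2\le\|R(x_{k+1})\|^2\le\|R(x_l)\|^2 .
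\]
Hence, using (b),
\begin{equation}\label{eq:budget}
\alpha^2(e_{j+1}^+)^2\le1-\Pi^2\le2J\max\{t,40\delta\}.
\end{equation}
On the other hand $s_{j+1}^+=0$, so \eqref{eq:pos} and \eqref{eq:dir} give
\[
e_{j+1}^+=2S(\ell_{j+1}^+-\theta_{j+1})_+\ge2S(t/10-2\delta).
\]
If $t>40\delta$, then $e_{j+1}^+\ge St/10$, and \eqref{eq:budget} forces $t\le200J/(\alpha S)^2\le40\delta$. This is a contradiction. Thus $t\le40\delta$, which is (b) for $k+1$, and $(e_{j+1}^+)^2\le80J\delta/\alpha^2$.

\emph{Step 4: the new iterate.} For $i\le j$, \eqref{eq:smooth} and \eqref{eq:dir} give
\[
(e_i^+)^2\le e_i^2+CC_3^2t^2\le e_i^2+C_4\delta t,
\]
where $C_4$ does not depend on $C_2$. We fix $C_2=\max\{C_4,80/\alpha^2\}$.

For $i\le j$ we also have $|\ell_i^+-\ell_i|\le40C_3\delta/S$. Further, $\ell_{j+1}^+-\theta_{j+1}\le e_{j+1}^+/(2S)$, $s_i^+=0$ for $i>j$, and $s_j^+>0$ if $j\ge1$. So Lemma~\ref{l:near} applies to $X^+$ with $\xi=C\sqrt{J\delta}/S$, and $X^+$ is within $CE$ of $\Sigma_j$. By \eqref{eq:margin}, $\ell_i^+<\theta_i$ for $i>j+1$, and $s_i^+>0$ for $i<j$. An exterior pair with $s_i^+>0$ must have $\ell_i^+\ge\theta_i$. Therefore $x_{k+1}$ is in phase $j$ or $j+1$, and $e_i^+=0$ for $i>j+1$. This proves (a) and (c) for $k+1$.

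The induction shows that \eqref{eq:pos} holds for every $k<q$. So the residual is not halved before step $q$.
\end{proof}

\subsection{Matching the Bounds}

For a given step rule, let $N(\sigma,q)$ be the largest number of steps it needs to halve the residual. The maximum is taken over all convex QPs with $\|K\|\le4$ and at most $q$ inequality constraints, and over all $x_0=\bar x$.

\begin{cor}\label{c:main}
Let $\sigma\le c$, $\Lambda=\log_2\sigma^{-1}$ and $q\ge\Lambda+3$. Every $J$-admissible step rule with $J<\infty$ has
\[
N(\sigma,q)\ge c\left(\frac1{\sigma\Lambda}+\min\Big\{q,\ \frac1{J\sigma^2\Lambda^4}\Big\}\right).
\]
Algorithm~\ref{alg} has
\[
N(\sigma,q)\le C\min\Big\{\frac1\sigma+q\Lambda,\ \frac1{\sigma^2}\Big\}.
\]
The backtracking rule of FBstab has $c\,\sigma^{-2}\Lambda^{-4}\le\sup_qN(\sigma,q)\le C\sigma^{-2}$.
\end{cor}

\begin{proof}
The upper bounds are Theorem~\ref{t:upper} with $\kappa\le26/\sigma$. The first term of the lower bound is Theorem~\ref{t:chain}. For the second, apply Theorem~\ref{t:tree} with the largest $L\ge1$ such that $2^{L+1}-2\le\min\{q,\ c/(J\sigma^2\Lambda^4)\}$, noting that $L\le C\Lambda$. If there is no such $L$, the first term dominates.
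\end{proof}

\begin{rmk}
The lower bounds apply to a complete run of FBstab. Its first subproblem starts at $\bar x$ and is solved to a tolerance of at most $\sigma$, while $\|R(\bar x)\|\ge1$ in both examples.
\end{rmk}

\begin{rmk}
An accurate warmstart does not reduce the number of steps needed to halve the residual. On exterior pairs $\phi$ is positively homogeneous. Scaling $f,h,b$ and $\bar x$ in either example by a positive factor therefore scales the solutions and the iterates, and leaves the admissible step lengths unchanged. So $\bar x$ can be arbitrarily close to a solution. In \eqref{eq:tree} it is even the exact solution of a QP which differs in a single cost coefficient.
\end{rmk}

\section{Conclusions}

Up to logarithmic factors, FBstab needs $\sigma^{-2}$ Newton steps in the worst case to halve a subproblem residual. The best worst-case count available to a monotone or finite-memory linesearch is $\min\{\sigma^{-1}+q,\sigma^{-2}\}$, and a bisection added to backtracking attains it. The hard examples depend on $\sigma$, and they do not conflict with the small iteration counts reported in \cite{fbstab}. They show that a guarantee which is polylogarithmic in $\sigma^{-1}$ cannot come from the linesearch alone, as long as the steps lie in $(0,1]$ and the residual may not exceed its initial value. For plain backtracking with $q\ll\sigma^{-2}$, the gap between $\sigma^{-1}+q$ and $\sigma^{-2}$ remains open.

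\begin{thebibliography}{99}\small
\bibitem{fbstab} D. Liao-McPherson and I. Kolmanovsky. FBstab: A stabilized semismooth quadratic programming algorithm with applications in model predictive control. arXiv:1901.04046, 2019.
\bibitem{fischer} A. Fischer. A special Newton-type optimization method. \emph{Optimization}, 24:269--284, 1992.
\bibitem{cck} B. Chen, X. Chen and C. Kanzow. A penalized Fischer-Burmeister NCP-function. \emph{Math. Program.}, 88:211--216, 2000.
\bibitem{dfk} T. De Luca, F. Facchinei and C. Kanzow. A semismooth equation approach to the solution of nonlinear complementarity problems. \emph{Math. Program.}, 75:407--439, 1996.
\bibitem{jiang} H. Jiang. Global convergence analysis of the generalized Newton and Gauss-Newton methods of the Fischer-Burmeister equation for the complementarity problem. \emph{Math. Oper. Res.}, 24:529--543, 1999.
\bibitem{ueda} K. Ueda and N. Yamashita. Global complexity bound analysis of the Levenberg-Marquardt method for nonsmooth equations and its application to the nonlinear complementarity problem. \emph{J. Optim. Theory Appl.}, 152:450--467, 2012.
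\bibitem{burke} J. Burke and S. Xu. Complexity of a noninterior path-following method for the linear complementarity problem. \emph{J. Optim. Theory Appl.}, 112:53--76, 2002.
\bibitem{dfg} J.-P. Dussault, M. Frappier and J. Ch. Gilbert. A lower bound on the iterative complexity of the Harker and Pang globalization technique of the Newton-min algorithm for solving the linear complementarity problem. \emph{EURO J. Comput. Optim.}, 7:359--380, 2019.
\bibitem{ph} I. P. A. Papadopoulos and M. Hinterm\"uller. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.
\bibitem{cgt} C. Cartis, N. I. M. Gould and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. \emph{SIAM J. Optim.}, 20:2833--2852, 2010.
\bibitem{wright} S. J. Wright. \emph{Primal-Dual Interior-Point Methods}. SIAM, 1997.
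\bibitem{eiqp} L. Wu, W. Xiao and R. D. Braatz. EIQP: Execution-time-certified and infeasibility-detecting QP solver. arXiv:2502.07738, 2025.
\bibitem{fp} F. Facchinei and J.-S. Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{nw} J. Nocedal and S. J. Wright. \emph{Numerical Optimization}, 2nd edition. Springer, 2006.
\bibitem{gll} L. Grippo, F. Lampariello and S. Lucidi. A nonmonotone line search technique for Newton's method. \emph{SIAM J. Numer. Anal.}, 23:707--716, 1986.
\bibitem{or} J. M. Ortega and W. C. Rheinboldt. \emph{Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press, 1970.
\bibitem{km} V. Klee and G. J. Minty. How good is the simplex algorithm? In \emph{Inequalities III}, pages 159--175. Academic Press, 1972.
\bibitem{yar} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.
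\end{thebibliography}

\end{document}
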